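# The worst-case cost of hidden pieces in piecewise smooth univariate minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a deterministic algorithm, given a bracket and $n$ exact function values, can locally minimise a black box function $f=\max_{i\le k}f_i$ of one variable. No growth or nondegeneracy condition is imposed. If $|f_i^{(j)}|\le j!$ for $1\le j\le s$, the best worst-case error in function value is $\exp(-\Theta(n\min\{s,1+n/k\}))$. If these bounds hold for all $j\ge1$ and the pieces are convex, it is $\exp(-\Theta(n+(n^2/k)\log(2+n/k)))$. The implied constants are absolute. The lower bounds hold for all deterministic algorithms, and the upper bounds are attained by bracketing methods that are never told which piece is active.

## 1 Introduction

An exact line search on a maximum of smooth functions must minimise a univariate function with kinks. Grant-Peters and Hauser [5] study the case where only values of the maximum can be observed. They prove that their Extremal Underestimating Polynomial Method (EUPM) halves the bracket every five iterations. Their faster variants are analysed only locally, near a kink of two pieces with nonzero slopes. We ask how far the uniform guarantee can be improved.

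**Problem 1.1.** Let $f=\max_{i\le k}f_i$, where the derivatives of the pieces obey known bounds. Given a bracket and $n$ evaluations of $f$, how small an error can be guaranteed?

We answer this for deterministic algorithms with exact values, up to absolute constants in the exponent. With $L=\log(1/\epsilon)$, the number of evaluations needed for error $\epsilon\le\frac14$ has the following order.

| Assumption on the $k$ pieces | Evaluations |
|---|---|
| $\lvert f_i^{(j)}\rvert\le j!$ for $1\le j\le s$, with $s$ fixed | $L$ |
| $\lvert f_i^{(j)}\rvert\le j!$ for all $j\ge1$ | $\min\{L,\sqrt{kL}\}$ |
| the same, and all pieces convex | $\min\{L,\sqrt{kL/\log(2+L/k)}\}$ |

Thus analytic pieces allow an unbounded improvement on the linear guarantee of the EUPM precisely when $k=o(L)$. Convexity then saves a further factor of order $\sqrt{\log(L/k)}$.

One class of earlier results gives uniform linear rates. It includes Golden Section [7] and the convex line searches of Orseau and Hutter [11]. Lower bounds of order $\log(1/\epsilon)$ for related problems go back to Nemirovski and Yudin [10] and Sikorski [13]. The closest results are those of Chewi, Bubeck and Salim [4] and Zhou and Suzuki [14]. They show that a stationary point of one function of fixed smoothness costs $\Theta(\log(1/\epsilon))$ queries, with constants depending on the smoothness. The first row of the table is therefore essentially known. To our knowledge the other two rows, and the joint dependence on $k$ and $s$, are new.

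A second class gives fast local convergence, as in Brent's method [3] and the Mifflin–Strodiot method [8]. These results concern a fixed function with a nondegenerate minimiser. They do not conflict with our lower bounds, whose examples depend on $n$ and are very flat.

A third class, including the method of Murray and Overton [9], evaluates the pieces separately. Remark 4.2 shows that, for analytic pieces and $k\le L$, being denied this information multiplies the number of oracle calls by $\Theta(\sqrt k)$.

Section 2 defines the error and states the two theorems. Sections 3 and 4 prove the upper and lower bounds for general pieces. Section 5 treats convex pieces, with one construction deferred to Appendix A.

## 2 Bracketing Methods

**Definition 2.1 (Bracket).** A *bracket* is a triple $\mathcal X=(x^L,x^M,x^R)$ with $x^L<x^M<x^R$ and $f(x^L)\ge f(x^M)\le f(x^R)$. Its *width* and *gap* are
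$$b(\mathcal X)=x^R-x^L,\qquad \operatorname{gap}(\mathcal X)=f(x^M)-\min_{[x^L,x^R]}f .$$

A bracket contains a local minimiser whose value is within the gap of $f(x^M)$.

**Definition 2.2 (Function classes).** For $k\ge1$ and $s\in\{1,2,\dots,\infty\}$, let $\mathcal F_{k,s}$ consist of the functions $f=\max_{i\le k}f_i$ on $[-1,1]$ such that

- $f_i\in C^s$ and $|f_i^{(j)}|\le j!$ for all integers $1\le j\le s$;
- $(-\frac12,0,\frac12)$ is a bracket of $f$.

Let $\mathcal K_k$ be the class obtained by taking $s=\infty$ and also requiring each $f_i$ to be convex.

**Definition 2.3 (Error).** Let $\operatorname{err}(f,x)$ be the supremum of $f(x)-f(y)$ over all $y$ such that $f$ strictly decreases along the segment from $x$ to $y$, with $y=x$ allowed. An algorithm knows $n$ and the class, evaluates $f$ at up to $n$ adaptively chosen points of $[-1,1]$, and returns $\hat x\in[-1,1]$. We write $e_n(\mathcal F)$ for the infimum, over deterministic algorithms, of $\sup_{f\in\mathcal F}\operatorname{err}(f,\hat x)$.

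The error vanishes at every local minimiser, and equals $f(x)-\min f$ when $f$ is convex. Throughout, the constants in $O(\cdot)$ and $\asymp$ are absolute.

**Theorem 2.4.** *For all $n,k,s\ge1$,*
$$\log\frac1{e_n(\mathcal F_{k,s})}\asymp n\min\Big\{s,\,1+\frac nk\Big\}.$$

**Theorem 2.5.** *For all $n,k\ge1$,*
$$\log\frac1{e_n(\mathcal K_k)}\asymp n+\frac{n^2}k\log\Big(2+\frac nk\Big).$$

In both theorems we prove the upper bound on the error in a stronger form, as a bound on the gap of a returned bracket. Bounded $n$ needs no argument, since the initial gap is at most $\frac12$.

To *update* a bracket with new points, we ignore those outside $(x^L,x^R)$. The new middle is the best of $x^M$ and the remaining points, with ties resolved in favour of $x^M$. Its two neighbours among the old and new points become the ends.

**Lemma 2.6.** *Let $f\in\mathcal F_{k,s}$.*

1. *An update gives a bracket inside the old one and does not increase the gap.*
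2. *We have $\operatorname{err}(f,x^M)\le\operatorname{gap}(\mathcal X)\le b(\mathcal X)$.*
3. *An update that includes the three quarter points at least halves the width.*
4. *Let $f$ be convex, with a minimiser $x^*\in[x^L,x^R]$, and let $|p-x^*|\le r$ with $r>0$. An update that includes $p\pm r$ and $p\pm2r$ gives gap zero or width at most $4r$.*

*Proof.* Parts 1 and 3 follow from the definition. For part 2, a strictly decreasing segment from $x^M$ cannot reach either end, and $f$ is 1-Lipschitz. For part 4, suppose the new middle satisfies $x^M\ge p+2r$. Then $x^*\le p+r<x^M$ and $f(x^M)\le f(p+r)$, so convexity gives $f(x^M)=f(x^*)$. The case $x^M\le p-2r$ is symmetric. Otherwise both new ends lie in $[p-2r,p+2r]$. ∎

## 3 Piece Matching Method

On a short interval, $d$ values of one piece determine it very accurately, but we do not know which values belong together. A related difficulty arises in reconstructing polynomials from mixed data [1]. We keep the interpolants of all $d$-subsets of the data, and evaluate $f$ where different interpolants are well separated. One value then identifies the active piece, provided that piece has been sampled $d$ times. The matched interpolants form a cutting model as in Kelley's method [6], and false matches are deleted when they obstruct progress.

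We use the following standard form of the Remez inequality [2, §5.1]. If $p$ has degree at most $d$ and $G$ is a subset of positive measure of an interval $W$, then
$$\|p\|_W\le(4|W|/|G|)^d\sup_G|p|,$$
where $\|\cdot\|_W$ is the maximum norm on $W$.

Fix integers $1\le d\le s$ and $R\ge4kd$, and a number $0<\beta\le2^{-3R}$. Put
$$\eta=\beta^{6d},\qquad\Lambda=\beta^{-2d},\qquad\tau=3\Lambda\eta .$$

**Definition 3.1.** A point $x\in W$ *separates* a family of polynomials on $W$ if $\|P-Q\|_W\le\Lambda|P(x)-Q(x)|$ for all members $P,Q$.

**Lemma 3.2.** *The points that fail to separate a family of at most $2^R$ polynomials of degree at most $d$ have measure at most $\beta|W|/8$.*

*Proof.* By the Remez inequality each pair excludes measure at most $4\beta^2|W|$. There are at most $2^{2R-1}$ pairs, and $2^{2R+1}\beta\le2^{1-R}\le\frac18$. ∎

**Algorithm 1.** Start with a bracket, an empty set $X$ of nodes and an empty list $\mathcal A$ of polynomials. Perform $R$ rounds as follows.

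1. Let $W=[x^L,x^R]$ and $w=|W|$. Let $\mathcal C$ consist of the polynomials of degree less than $d$ that interpolate $f$ on a $d$-subset of $X$. Let $Z$ be the set of unevaluated interior points of $W$ that separate $\mathcal C$. Put $q=\max_{P\in\mathcal A}P$, with $q=-\infty$ if $\mathcal A$ is empty.
2. Choose $z\in Z$ with $q(z)\le\inf_Zq+\tau$. Evaluate $f(z)$ and update the bracket.
3. If $f(z)>q(z)+\tau$, the round has **type (a)**. Append to $\mathcal A$ one $P\in\mathcal C$ with $|P(z)-f(z)|\le\eta$, if there is one. Add $z$ to $X$ and end the round.
4. Otherwise, consider each side of $x^M$ on which the bracket extends more than $\beta w/2$. On that side choose $y\in Z$ within $\beta w/2$ of $x^M$ that separates $\mathcal C\cup\{q(z)\}$ on $W$, where $q(z)$ is read as a constant polynomial. Evaluate $f(y)$.
5. If no such $y$ has $f(y)<f(x^M)$, the round has **type (b)**. Otherwise it has **type (c)**: take one such $y$, and delete from $\mathcal A$ an entry with $P(y)=q(y)$. In both cases update the bracket.

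Since $|\mathcal C|\le2^{R-1}$, Lemma 3.2 shows that all the required points exist.

**Proposition 3.3.** *Let $f\in\mathcal F_{k,s}$. From a bracket of width at most $\beta^6$, Algorithm 1 uses at most $3R$ evaluations and returns a bracket with gap at most $\beta^d$.*

*Proof.* For the analysis only, label each point with the index of a piece active there. Call a round of type (a) *early* if $X$ contains fewer than $d$ points with the label of $z$. There are at most $kd$ early rounds.

Consider a round of type (a) that is not early, and let $i$ be the label of $z$. Some $P^*\in\mathcal C$ interpolates $f_i$ at $d$ points, so $\|P^*-f_i\|_W\le\eta$ by the interpolation error formula. Hence some $P$ is appended, and $|P(z)-P^*(z)|\le2\eta$. As $z$ separates $\mathcal C$,
$$\|P-f_i\|_W\le2\Lambda\eta+\eta\le\tau. \tag{3.1}$$
Call this entry *genuine* for $i$. Inequality (3.1) persists as $W$ shrinks.

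Suppose first that a genuine entry $P$ is deleted in some round. In that round $f(y)<f(z)$, and so
$$q(z)-\tau\le q(y)=P(y)\le f(y)+\tau<f(z)+\tau\le q(z)+2\tau .$$
The choice of $y$ gives $\|P-q(z)\|_W\le2\tau\Lambda$. By (3.1),
$$\min_Wf\ge q(z)-2\tau\Lambda-\tau\ge f(z)-4\tau\Lambda .$$
From then on the gap is at most $4\tau\Lambda=12\beta^{2d}\le\beta^d$.

Now suppose that no genuine entry is deleted. Once $\mathcal A$ holds a genuine entry for $i$, we have $q\ge f_i-\tau$ on $W$, and no further round of type (a) has label $i$. There are therefore at most $kd+k$ rounds of type (a). Each round of type (c) deletes an entry appended in an early round, so there are at most $kd$ of them. This leaves at least $d$ rounds of type (b). Each multiplies the width by at most $\beta$, and Lemma 2.6 completes the proof. ∎

*Proof of the upper bound on the error in Theorem 2.4.* Take $R=\lfloor(n-1)/57\rfloor$, $\beta=2^{-3R}$ and $d=\min\{s,\lfloor R/4k\rfloor\}$. Evaluate $f(0)$ and halve the bracket $18R$ times. If $d\ge1$, apply Algorithm 1. The final gap is at most $2^{-3R\max\{d,1\}}$, which has the required form. ∎

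## 4 Underestimating Polynomials as an Adversary

In [5], an algorithm underestimates a piece by lowering the leading coefficient of a Newton interpolant. We give the same device to the adversary. It answers with a smooth function, built by the resisting oracle technique of [10]. Afterwards it explains its answers by $k$ underestimating polynomials, each of which accounts for about $n/k$ of them.

Let $x_1,\dots,x_n$ be the evaluation points. Put $N=n+1$ and $x_N=\hat x$. Define
$$r_t=\tfrac14 8^{-t},\qquad a_t=4^{-t},\qquad\rho=r_N/2,\qquad J=2n+6,\qquad K=J/\rho .$$
Note that $\log K=O(n)$.

**Lemma 4.1.** *Each $x_t$ can be answered, as it arrives, with the value and derivative at $x_t$ of a single convex function $g\in C^J(\mathbb R)$ with these properties:*

1. *$|g^{(j)}|\le K^j$ for $1\le j\le J$, and $g(\pm\frac12)>g(0)$.*
2. *There is $\theta\in[-1,1]$ with $|\hat x-\theta|\ge2\rho$ such that $g'(x)\operatorname{sign}(x-\theta)\ge a_N$ whenever $|x-\theta|\ge\rho$.*

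*Proof.* Start with $g_0=|x|$ and $\theta_0=c_0=0$. Given $x_{t+1}$, choose $\theta_{t+1}=\theta_t\pm r_{t+1}$ so that $|x_{t+1}-\theta_{t+1}|\ge r_{t+1}$. Set
$$c_{t+1}=c_t+a_tr_t/4,\qquad g_{t+1}=\max\{g_t,\ c_{t+1}+a_{t+1}|x-\theta_{t+1}|\}.$$
By induction $g_t=c_t+a_t|x-\theta_t|$ for $|x-\theta_t|\le r_t$. Direct comparison shows that $g_{t+1}=g_t$ for $|x-\theta_t|\ge r_t/2$. The intervals $|x-\theta_t|<r_t/2$ are nested, so $g_N=g_t$ on $[x_t-\rho,x_t+\rho]$.

Let $\phi$ be the convolution of $J$ uniform densities on $[-\rho/J,\rho/J]$, and put $g=g_N*\phi$. Then $g(x_t)$ and $g'(x_t)$ are determined at time $t$. The function $g_N$ is convex and 1-Lipschitz. Differentiating one uniform factor gives a difference quotient of norm at most $K$, which proves the derivative bounds. Also $g(\pm\frac12)=\frac12$ and $g(0)\le\frac18$. Part 2 holds with $\theta=\theta_N$. ∎

*Proof of the lower bound on the error in Theorem 2.4.* We answer with the values of $Ag$, for a constant $A$ fixed in advance.

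If $s\le1+n/k$, take $A=K^{-s}$ and $f=Ag\in\mathcal F_{k,s}$. Lemma 4.1 gives $\operatorname{err}(f,\hat x)\ge Aa_N\rho=\exp(-O(ns))$.

Otherwise put $m=\lceil(n+3)/k\rceil$ and $A=(8K)^{-2m}$. Deal the distinct points among $\pm\frac12,x_1,\dots,x_N$ in turn into at most $k$ nonempty groups of size at most $m$. For group $i$, let $y_1,\dots,y_{2\mu}$ list each of its points twice. Put $\omega_j=\prod_{l\le j}(x-y_l)$ and
$$p_i=\sum_{j=0}^{2\mu-1}g[y_1,\dots,y_{j+1}]\,\omega_j-K^{2\mu}\omega_{2\mu}.$$
Since $\omega_{2\mu}$ is a square,
$$g-p_i=\big(g[y_1,\dots,y_{2\mu},x]+K^{2\mu}\big)\,\omega_{2\mu}\ge0,$$
with equality on group $i$.

For complex $|z|\le3$ we have $|p_i(z)-g(y_1)|\le\sum_{j=1}^{2m}(4K)^j\le1/A$. By Cauchy's estimate, $f_i=Ap_i$ satisfies $|f_i^{(j)}|\le j!$ on $[-2,2]$ for all $j\ge1$. The function $f=\max_if_i$ is at most $Ag$, and agrees with it at $\pm\frac12$ and at every $x_t$. Thus $f\in\mathcal F_{k,s}$, and $f$ reproduces all the answers.

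It remains to show that $f$ descends from $\hat x$. Put $u_i=Ag-f_i\ge0$, so that $|u_i''|\le3$ on $[-2,2]$. Let $h=Aa_N/6\le\rho$, and let $y$ lie on the segment of length $h$ from $\hat x$ towards $\theta$.

One of the $u_i$ has a double zero at $\hat x$. Hence every piece $i$ active at $y$ has $u_i(y)\le\frac32h^2$. From
$$0\le u_i(y\pm h)\le u_i(y)\pm hu_i'(y)+\tfrac32h^2$$
we obtain $|u_i'(y)|\le3h=Aa_N/2$. By Lemma 4.1, every active piece therefore decreases towards $\theta$ at rate at least $Aa_N/2$. Consequently
$$\operatorname{err}(f,\hat x)\ge(Aa_N)^2/12=\exp(-O(nm)),$$
and $m=O(1+n/k)$. ∎

**Remark 4.2.** The groups are assigned as the points arrive. The lower bound thus survives if the oracle also reports the index and derivative of one active piece.

Reporting all $k$ values makes a real difference when $s=\infty$. Halve the bracket $\Theta(n)$ times, interpolate every piece at $\Theta(n)$ common nodes, and evaluate $f$ at a minimiser of the resulting model over the bracket. The gap is then $\exp(-\Omega(n^2))$ for every $k$, and the case $k=1$ of Theorem 2.4 shows this is optimal. With that oracle the number of calls is $\Theta(\sqrt L)$.

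## 5 Convex Pieces

### 5.1 Power Fitting Method

At most scales, a function in $\mathcal K_k$ resembles a pure power on each side of its minimiser. Fitting that power shrinks the bracket by a power of $n/k$ for a bounded number of evaluations. Newton steps towards root clusters use the same principle [12].

Let $m=\lfloor R/k\rfloor$ and $h=m^{-1/6}$. We assume $m\ge m_0$, a sufficiently large absolute constant. Define
$$\psi(u)=\frac{\log\frac{u+3}{u+2}}{\log\frac{u+2}{u+1}},\qquad0\le u\le1 .$$
This equals $\varphi(u+1)/\varphi(u)$ for $\varphi(u)=\int_1^2(u+v)^{-1}dv$. The Cauchy–Schwarz inequality gives $(\log\varphi)''>0$, so $\psi'>0$ on $[0,1]$.

**Algorithm 2.** Halve the initial bracket $R$ times. Then perform $R$ rounds as follows, where $w$ is the current width.

1. For $j=1,2,3$, put $y_j=x^R+jw$ and compute $g_j=(f(y_j+hw)-f(y_j))/(hw)$.
2. Predict the point $x^R-uw$, where $u\in[0,1]$ minimises $|\psi(u)-\log(g_3/g_2)/\log(g_2/g_1)|$.
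3. Make the mirror-image evaluations and prediction on the left.
4. Predict the point where the secant through $y_1,y_2$ meets its counterpart on the left.
5. With $r=m^{-1/7}w$, update the bracket using its quarter points and $p\pm r$, $p\pm2r$ for each prediction $p$. Undefined predictions are skipped.

Each round uses at most 27 evaluations.

**Proposition 5.1.** *For $f\in\mathcal K_k$ and $m\ge m_0$, Algorithm 2 returns a bracket of width at most $m^{-R/16}$ or gap at most $2^{-Rm^2/4}$.*

Put $\tau=2^{-Rm^2/2}$, and assume that the final gap exceeds $\sqrt\tau$. The final bracket contains a global minimiser $x^*$. Translate so that $x^*=0$ and $f(0)=0$. In every round we then have $f(x)>\sqrt\tau$ for $|x|\ge w$.

**Lemma 5.2.** *In all but at most $R/4$ rounds, there are $A>0$ and an integer $\nu\ge1$ such that*
$$f(x)=A\big(xe^{O(h^2)}\big)^\nu\qquad\text{for }w\le x\le5w .$$
*The mirror statement holds on the left.*

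*Proof.* Let $P_i$ be the Taylor polynomial of $f_i$ at $0$ of degree less than $m^2$. Since $w\le2^{-R}$, we have $|f_i-P_i|\le\tau$ on $[0,5w]$. If $P_i\not\equiv0$, write $P_i(x)=\gamma_i\prod_z(x-z)$ and set
$$\Phi_i(t)=\log|\gamma_i|+\sum_z\log\max\{e^t,|z|\}.$$
This function is convex, and its right derivative $\Phi_i'(t)$ counts the roots with $|z|\le e^t$.

Let $\zeta_i$ be the largest $x\in[0,\frac12]$ with $f_i(x)\le0$. By convexity, $f_i\le0$ on $[0,\zeta_i]$, and $f_i$ is positive and increasing on $(\zeta_i,\frac12]$.

For a given round put
$$t=\log w,\quad\ell=4\log m,\quad I=\{i:\zeta_i<w,\ P_i\not\equiv0\},\quad\Phi=\max_{i\in I}\Phi_i .$$
The set $I$ is nonempty because $f(w)>\tau$. Call the round *regular* if

- no $\log\zeta_i$ lies in $[t-\ell,t+\ell]$, and
- $F'(t+\ell)\le(1+m^{-1/2})F'(t-\ell)$ for $F=\Phi$ and for every $F=\Phi_i$.

We first count the irregular rounds. Successive values of $t$ differ by at least $\log2$, so a real number lies in $O(\ell)$ of the intervals $[t-\ell,t+\ell]$. The first condition therefore fails $O(k\ell)$ times.

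The sets $I$ are nested, so at most $2k$ functions $F$ occur in all. Each $F'$ is nondecreasing, with values in $\{0,\dots,m^2\}$. When the second condition fails, $\log(1+F')$ increases by at least $\log(1+\frac12m^{-1/2})$ across the interval. This happens $O(\ell m^{1/2}\log m)$ times for each $F$. The number of irregular rounds is thus $O(km^{1/2}\log^2m)\le R/4$.

Now take a regular round, an index $i\in I$, and $\nu_i=\Phi_i'(t-\ell)$. For $x\in[w/2,5w]$,
$$\log|P_i(x)|-\Phi_i(\log x)=\sum_z\log\frac{|x-z|}{\max\{x,|z|\}}.$$
Roots with $\log|z|\notin(t-\ell,t+\ell]$ contribute $O(m^{-2})$ in total. There are at most $m^{-1/2}\nu_i$ other roots. Each of their terms is at most $\log2$ and at least $\log(1-e^{-|\log x-\log|z||})$. Its average over any interval of length $h^2$ in the variable $\log x$ is therefore at least $-O(\log m)$.

The slope of $\Phi_i$ on $[t-\ell,t+\ell]$ is at least $\nu_i$, and $m^{-1/2}\log m=o(h^2)$. Hence for each $x\in[w,5w]$ there is $x'\in[xe^{-h^2},x]$ such that
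$$\log|P_i(x)|\le\Phi_i(\log x+h^2)+O(m^{-2}),$$
$$\log|P_i(x')|\ge\Phi_i(\log x-2h^2)-O(m^{-2}).$$
For $i\in I$, positivity and monotonicity give $|P_i(x')|-\tau\le f_i(x)\le|P_i(x)|+\tau$. For $i\notin I$ we have $f_i(x)\le\tau$. Taking maxima and using $f(x)>\sqrt\tau$, we obtain
$$\Phi(\log x-2h^2)-O(m^{-2})\le\log f(x)\le\Phi(\log x+h^2)+O(m^{-2}).$$
Put $\nu=\Phi'(t-\ell)$. The slope of $\Phi$ on $[t-\ell,t+\ell]$ lies between $\nu$ and $(1+m^{-1/2})\nu$, so
$$\log f(x)=\Phi(t)+\nu\log(x/w)+O(\nu h^2+m^{-2}).$$
Convexity gives $f(5w)\ge5f(w)$, which excludes $\nu=0$. ∎

*Proof of Proposition 5.1.* In at least $R/2$ rounds, Lemma 5.2 holds on both sides. Consider such a round. Put $u=x^R/w\in[0,1]$, so that $y_j=(u+j)w$. The mean value theorem for $Ax^\nu$ gives
$$\log g_j=\log(A\nu)+(\nu-1)\log y_j+O(\nu h).$$
If $\nu\ge2$, then $\log(g_3/g_2)/\log(g_2/g_1)=\psi(u)+O(h)$. The right prediction is then within $O(hw)$ of $0$. The same applies on the left.

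If both exponents equal 1, the two secants have the forms $A(x+O(h^2w))$ and $-A'(x+O(h^2w))$ on $[-w,w]$, with $A,A'>0$. They meet within $O(h^2w)$ of $0$.

In each case some prediction is within $r$ of $x^*$. By Lemma 2.6, the round multiplies the width by at most $4m^{-1/7}\le m^{-1/8}$. ∎

*Proof of the upper bound on the error in Theorem 2.5.* Take $R=\lfloor n/34\rfloor$. If $m<m_0$, Theorem 2.4 suffices. Otherwise run Algorithm 2. If the resulting width exceeds $m^{-R/16}$, stop. If not, run Algorithm 1 with $d=\lfloor R/4k\rfloor$ and $\beta=m^{-R/96}$, which is at most $2^{-3R}$ for large $m_0$. We use at most $33R+1\le n$ evaluations, and the final gap is at most
$$\max\{2^{-Rm^2/4},\,m^{-Rd/96}\}=\exp(-\Omega(nm\log m)).\qquad∎$$

### 5.2 Proof of the lower bound in Theorem 2.5

The pieces used in Section 4 are not convex. We replace them using the next lemma, in which one convex polynomial absorbs $m$ evaluations while its minimiser stays at distance $\exp(-O(m\log2m))$ from all of them. Its proof is in Appendix A.

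**Lemma 5.3.** *Let $m\ge1$, $D=200m$ and $r=\frac12D^{-10m}$. Any $m$ adaptively chosen real points $x_1,\dots,x_m$ can be answered with the values of a single convex polynomial $P$ for which there is $\theta\in[-1,1]$ with*

1. *$|x_t-\theta|\ge r$ for all $t$;*
2. *$P(x)\ge(|x-\theta|/2)^D$ for real $x$;*
3. *$|P(z)|\le2|z-\theta|^{D-2m}(|z-\theta|+1)^{2m}$ for complex $z$.*

Put $m=\lfloor n/k\rfloor+1$ and $J=\lceil(n+1)/m\rceil\le k$. Divide the $n$ evaluation points, followed by $\hat x$, into $J$ consecutive phases of length $m$, padding the last phase arbitrarily. Define
$$\xi=(r/100)^2,\quad\sigma_j=\xi^j,\quad B_j=16^{-jD},\quad c_1=0,\quad c_{j+1}=c_j+\tfrac12B_j(\sigma_jr/4)^D .$$

**The construction.** Let $\vartheta_0=0$. In phase $j$, apply Lemma 5.3 in the variable $(x-\vartheta_{j-1})/\sigma_j$. This produces a polynomial $P_j$ and a point $\theta^{(j)}$. Set
$$\vartheta_j=\vartheta_{j-1}+\sigma_j\theta^{(j)},\qquad Q_j(x)=\sigma_j^DP_j\Big(\frac{x-\vartheta_{j-1}}{\sigma_j}\Big),\qquad f_j=c_j+B_jQ_j .$$
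During phase $j$ we answer with $\max_{i\le j}f_i$. Finally we put $f=\max_{j\le J}f_j$.

With $y=x-\vartheta_j$, the lemma gives
$$(|y|/2)^D\le Q_j(x)\le2|y|^{D-2m}(|y|+\sigma_j)^{2m}. \tag{5.1}$$
Also $|\vartheta_l-\vartheta_j|\le2\sigma_{j+1}$ for $l>j$.

**Consistency.** Every point of a phase $i\le j$ satisfies $|y|\ge\sigma_ir-2\sigma_{i+1}\ge\sigma_jr/2$. For such $y$, (5.1) gives
$$f_{j+1}(x)-c_{j+1}\le2B_{j+1}(2|y|)^D\le\tfrac12B_j(|y|/2)^D\le f_j(x)-c_{j+1}.$$
Later pieces therefore never alter earlier answers.

**Membership of $\mathcal K_k$.** The pieces are convex. For complex $|z|\le2$ we have $|B_jQ_j(z)|\le2(3/16)^D\le1$, so Cauchy's estimate gives the derivative bounds. Since $|\vartheta_j|\le2\xi$ and $c_j\le B_1\xi^D$,
$$f(0)\le3B_1(3\xi)^D\le B_15^{-D}\le f(\pm\tfrac12).$$

**The error.** For $j<J$, (5.1) gives
$$Q_j(\vartheta_J)\le2(4\xi)^{D/2}\sigma_j^D\le\tfrac12(\sigma_jr/4)^D .$$
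Thus $f_j(\vartheta_J)\le c_{j+1}\le c_J$, and $f(\vartheta_J)=c_J$. As $\hat x$ belongs to the last phase,
$$\operatorname{err}(f,\hat x)\ge f_J(\hat x)-c_J\ge B_J(\sigma_Jr/2)^D=\exp\big(-O(Jm^2\log2m)\big).$$
Since $Jm\le2(n+1)$ and $m\le1+n/k$, Theorem 2.5 follows. ∎

## 6 Conclusion

For deterministic algorithms with exact values, the linear guarantee of the EUPM has the best possible order when the smoothness is fixed. It also has the best order for convex analytic pieces when $k\ge n$. With fewer analytic pieces, the optimal exponent is of order $n^2/k$ in general and $(n^2/k)\log(2+n/k)$ under convexity.

Our algorithms serve to show that the lower bounds are sharp, and are not proposed for practical use. Algorithm 1 inspects exponentially many interpolants, and the constant $m_0$ is very large. We have not proved lower bounds for randomised algorithms.

## Appendix A: Proof of Lemma 5.3

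Put $r_t=D^{-10t}$. We maintain real polynomials
$$P_t(z)=U_t(z)(z-\theta_t)^{D-2t},\qquad U_0=1,\quad\theta_0=0 .$$
At each step the multiple root moves away from the new point. Two roots are split off from it, which lets us preserve the earlier answers.

**The step.** Given $x_t$, choose $\Delta=\pm r_t$ so that $\theta_t=\theta_{t-1}+\Delta$ satisfies $|x_t-\theta_t|\ge r_t$. Then $|\theta_l-\theta_t|\le2r_{t+1}$ for $l>t$, which gives property 1 with $\theta=\theta_m$.

Write $y=z-\theta_t$ and $p=D-2t+2$. Expand $(y+\Delta)^p=y^{p-2}(T_t+S)$, where
$$T_t=y^2+p\Delta y+\binom p2\Delta^2,\qquad S=\sum_{l=3}^p\binom pl\Delta^ly^{2-l}.$$
Completing the square gives $T_t=(z-a_t)^2+b_t^2$, with
$$|a_t-\theta_t|\le Dr_t/2,\qquad Dr_t/3\le b_t\le Dr_t/2 .$$
Moreover $|S|\le(Dr_t)^3/|y|$ for $|y|\ge Dr_t$.

Let $\omega=\prod_{j<t}(z-x_j)$, and let $\Pi$ be the principal part of $U_{t-1}S/\omega$ at $\theta_t$. Then $E=U_{t-1}S-\omega\Pi$ is a real polynomial. Set
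$$U_t=U_{t-1}T_t+E,$$
and answer $P_t(x_t)$. Since $P_t-P_{t-1}=-y^{p-2}\omega\Pi$, the earlier answers are preserved.

**The size of the correction.** Define
$$H_j(z)=(|z-a_j|^2+b_j^2)^{1/2},\qquad M_t=\prod_{j\le t}H_j^2,\qquad V_t=\prod_{j\le t}T_j .$$
Each $H_j$ is 1-Lipschitz and at least $Dr_j/3$. We have $|T_j|\le H_j^2$ on $\mathbb C$, and $T_j=H_j^2$ on $\mathbb R$. We prove by induction that
$$|U_t-V_t|\le tD^{-2}M_t\quad\text{on }\mathbb C. \tag{A.1}$$
It suffices to show $|E|\le D^{-2}M_t$, and we may use $|U_{t-1}|\le2M_{t-1}$.

Put $\rho=D^8r_t=r_{t-1}/D^2$. If $|\zeta-\theta_t|\le2\rho$ and $j<t$, then $|\zeta-\theta_j|\le r_j/2$. Hence $|\zeta-x_j|\ge r_j/2$ and $H_j(\zeta)\le Dr_j$. For any $z\in\mathbb C$, put $u_j=|z-\zeta|/r_j$ and
$$F_j=\frac{|z-x_j|}{|\zeta-x_j|}\cdot\frac{H_j(\zeta)^2}{H_j(z)^2}.$$
The first factor is at most $1+2u_j$. There are three cases.

- If $u_j\le1/D$, then $F_j\le(1+2/D)(1+3/D^2)^2\le e^{3/D}$.
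- If $u_j\ge D^3$, then $H_j(z)\ge u_jr_j/2$, so $F_j\le12D^2/u_j\le1$.
- At most one $j$ has $1/D<u_j<D^3$, and for it $F_j\le27D^3$.

Multiplying these bounds gives
$$\frac{|\omega(z)|}{|\omega(\zeta)|}M_{t-1}(\zeta)\le D^4M_{t-1}(z). \tag{A.2}$$

For $|y|\ge2\rho$,
$$\Pi(z)=\frac1{2\pi i}\oint_{|\zeta-\theta_t|=\rho}\frac{U_{t-1}(\zeta)S(\zeta)}{\omega(\zeta)(z-\zeta)}\,d\zeta .$$
Together with (A.2) and the bound on $S$, this yields
$$|E(z)|\le3D^4\frac{(Dr_t)^3}{\rho}M_{t-1}(z)=3D^{-3}(Dr_t)^2M_{t-1}(z).$$
On the disc $|y|\le2\rho$, the function $M_{t-1}$ varies by a factor at most $(1+12/D^3)^{2m}\le2$. By the maximum principle, the same bound holds there with 6 in place of 3. Since $(Dr_t)^2\le9H_t^2$, we conclude that $|E|\le54D^{-3}M_t\le D^{-2}M_t$ everywhere. This proves (A.1).

**Properties 2 and 3.** Let $P=P_m$, $U=U_m$ and $\theta=\theta_m$. By (A.1), $U\ge0.99M_m$ on $\mathbb R$ and $|U|\le1.01M_m$ on $\mathbb C$. We have
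$$H_j(z)\le|z-\theta|+Dr_j\le|z-\theta|+1,$$
which gives property 3. For real $x$ and $y=x-\theta$,
$$|y|\le|x-a_j|+2b_j\le3H_j(x).$$
Thus $P(x)\ge0.99\cdot9^{-m}|y|^D\ge(|y|/2)^D$, which is property 2.

**Convexity.** Let $y\ne0$. On the disc $|z-x|\le|y|/6m$ we have $H_j(z)\le(1+\frac1{2m})H_j(x)$, and so $|U(z)|\le3U(x)$. Cauchy's estimate gives
$$|yU'(x)|\le18mU(x),\qquad|y^2U''(x)|\le216m^2U(x).$$
Now $P=Uy^p$ with the even exponent $p=198m$. Therefore
$$P''(x)\ge y^{p-2}U(x)\big(p(p-1)-36mp-216m^2\big)>0 .$$
By continuity $P''\ge0$ on $\mathbb R$. ∎
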